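# Intrinsic Independence for Finite Full Conditional Probabilities: Classification, Impossibility, and Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper classifies concepts of independence for full conditional probabilities on finite spaces. A concept is *intrinsic* if its verdict on "$X$ and $Y$ are independent given $Z$" depends only on the full distribution of these variables. It is *conservative* if it agrees with stochastic independence for positive probabilities, and if it holds whenever, for each value of $Z$, one of the two variables has a positive distribution that the other does not affect. We show that exactly nineteen intrinsic conservative concepts satisfy the semi-graphoid properties. Four of them imply epistemic irrelevance, and four allow unconditionally independent null events to occur together; none does both. A version of this conflict is proved without conservativeness. Finally, we show that a set of independence judgments extends to any number of exchangeable independent repetitions, subject to the semi-graphoid properties and epistemic irrelevance, exactly when it comes from a factorization of infinitesimal weights. For the Markov conditions of a graph over logically independent variables, this characterizes the limits of Bayesian networks with infinitesimal entries.

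*Keywords:* Full conditional probabilities, Independence concepts, Graphoid properties, Infinitesimals, Bayesian networks

## 1. Introduction

A full conditional probability gives a value to $\mathbb P(A|B)$ for every nonempty $B$, even when $\mathbb P(B)=0$. Such probabilities describe beliefs off the equilibrium path of a game [1, 10], and they underlie the theory of coherent assessments [4]. To build them from small pieces, as one does in a Bayesian network, we want a concept of conditional independence with the semi-graphoid properties [13].

Many candidates have been tested. Stochastic independence is a semi-graphoid, but it ignores conditioning on null events. Epistemic independence fails Weak Union, and the h-independence of Hammond and of Battigalli and Veronesi [1, 9] fails Contraction [6]. Kohlberg and Reny's concept [10] also fails Contraction [5]. Cozman [5] recovered all the semi-graphoid properties with *layer independence*, and pointed out the price: one must consult the layers of the whole underlying space, and not only the full distribution of the variables in question. He went on to recommend Bayesian networks whose entries depend on an infinitesimal.

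These studies, like the related ones in possibility theory [2, 7, 17], examine particular definitions. They leave open whether a better definition has been missed, and whether infinitesimals are needed. We address both questions for finite spaces.

Our main result (Theorem 1) lists every semi-graphoid concept that is *intrinsic*, meaning that it needs no information about the underlying space, and *conservative*, meaning that it gives the usual answer in certain cases on which all the concepts above agree. There are nineteen. Those that imply epistemic irrelevance force independent null events to be mutually exclusive. Those that accept even one ordinary product of two variables with null values must accept every pair that is stochastically and logically independent, whatever happens given null events.

Two further results complete the picture. Without conservativeness, an intrinsic semi-graphoid that implies epistemic irrelevance still cannot accept two logically independent variables with two null values each (Theorem 2). If we give up intrinsic concepts, but keep these properties and allow exchangeable independent repetitions, then independence must come from infinitesimals (Theorem 3). This last result carries a theorem of Kohlberg and Reny [10] over to arbitrary sets of conditional judgments.

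Section 2 fixes notation. Section 3 states the classification, and Section 4 proves it. Sections 5 and 6 contain Theorems 2 and 3.

## 2. Background on full conditional probabilities

All spaces are finite. A variable is any function on the space $\Omega$. Only attained values count, and variables that induce the same partition are identified. We write $x$ for the event $\{X=x\}$ and $\{x,y\}$ for $\{X=x\}\cap\{Y=y\}$. An event is *possible* if it is nonempty, and *null* if it is possible and has probability zero. Variables are *logically independent* if all combinations of their values are possible.

### 2.1. Layers and weights

A full conditional probability $\mathbb P$ can be given as an ordered partition of $\Omega$ into *layers* $L_0,\dots,L_K$, with a positive probability measure on each layer [3, 4, 11]. To obtain $\mathbb P(\cdot|B)$, take the measure of the first layer that meets $B$ and condition it on $B$.

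We compute with layers through the familiar arithmetic of orders of magnitude (compare [8, 9, 15, 18]). A *weight* is either $0$ or a monomial $c\epsilon^r$, with $c>0$ and real $r$. Its *order* is $r$, and the order of $0$ is $\infty$. Products and quotients are as usual. A sum keeps only its terms of least order, so that $2\epsilon+3\epsilon+\epsilon^2=5\epsilon$.

Give each point a nonzero weight $\mu(\omega)$, and let $\mu(A)$ be the sum over $A$. Then $\mathbb P(A|B)=\lim_{\epsilon\to0}\mu(A\cap B)/\mu(B)$ is a full conditional probability. The weights that *represent* a given $\mathbb P$ in this way are exactly

$$\mu(\omega)=\lambda_k\,\mathbb P(\omega|L_k)\,\epsilon^{\kappa_k}\quad(\omega\in L_k),\qquad \lambda_k>0,\quad \kappa_0<\dots<\kappa_K. \tag{1}$$

For $A\cup B\ne\emptyset$, the *relative probability* of $A$ to $B$ is

$$\rho(A;B)=\lim_{\epsilon\to0}\frac{\mu(A)}{\mu(B)}=\frac{\mathbb P(A|A\cup B)}{\mathbb P(B|A\cup B)}\in[0,\infty].$$

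### 2.2. Graphoid properties

A relation $X\perp Y\,|\,Z$ among the variables on $\Omega$ is a *semi-graphoid* if it satisfies Symmetry, Redundancy ($X\perp Y\,|\,X$), and

$$X\perp(W,Y)\,|\,Z\iff X\perp Y\,|\,Z\ \text{ and }\ X\perp W\,|\,(Y,Z). \tag{2}$$

The forward implication consists of Decomposition and Weak Union, and the backward one is Contraction. As in [5], the variables need not be logically independent. These properties allow us to replace $X$ in $X\perp Y\,|\,Z$ by any function of $(X,Z)$, and $Y$ by any function of $(Y,Z)$. We omit $Z$ when it is constant.

Call the relation *epistemic* if $X\perp Y\,|\,Z$ implies $\mathbb P(y|x,z)=\mathbb P(y|z)$ for all possible $\{x,z\}$. In an epistemic semi-graphoid, $X\perp Y\,|\,Z$ implies

$$\rho(A\cap B\cap z;\,A\cap B'\cap z)=\rho(B\cap z;\,B'\cap z) \tag{3}$$

whenever $A$ is determined by $X$, both $B$ and $B'$ are determined by $Y$, and $A\cap(B\cup B')\cap z\neq\emptyset$. To see this, replace $X$ by the indicator of $A$, and use Weak Union to condition on the indicator of $B\cup B'$.

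### 2.3. Tables

A *table* $T$ is a matrix of weights with no zero row and no zero column. It represents a full conditional probability on its nonzero cells. Two tables are *equivalent* if they represent the same full conditional probability, up to transposition and permutations of rows and columns.

Let $|T|$ be the sum of all entries and $t$ its order. Let $t_{ij}$, $r_i$, $s_j$ be the orders of an entry, a row sum, and a column sum. A cell, row or column is *top* if its order is $t$, and *deep* otherwise. Thus deep rows and columns are null values. The matrix $(t_{ij})$ is the *pattern* of $T$. We write $2\times2$ patterns row by row, as in $[0,1;2,\infty]$, and we write $(T|T')$ for tables or columns placed side by side.

Given $X,Y,Z$, the *slice* at $z$ is the table $\mu(x,y,z)$, where $x$ and $y$ range over the values compatible with $z$. The slice is *null* if $\mathbb P(z)=0$.

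## 3. The structure of intrinsic independence

A table is *regular* if it, or its transpose, has entries $p_im_j$ with positive real numbers $p_i$ and weights $m_j$. For a slice, this means that $\mathbb P(x|y,z)=\mathbb P(x|z)>0$ throughout, or the same with $X$ and $Y$ exchanged. Every table with one row or one column is regular.

**Definition 1.** A *concept* assigns a relation $\perp$ to every finite space with a full conditional probability. It is *intrinsic* if the truth of $X\perp Y\,|\,Z$ depends only on the full distribution of $(X,Y,Z)$. It is *conservative* if:

- (C1) when $\mathbb P$ has a single layer, $X\perp Y$ implies $\mathbb P(x,y)=\mathbb P(x)\mathbb P(y)$;
- (C2) $X\perp Y\,|\,Z$ holds whenever all slices are regular.

Stochastic, epistemic, h-, and Kohlberg–Reny independence, as defined in [5], are intrinsic and conservative. Layer independence is conservative but not intrinsic.

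We need several classes of tables. Let $\mathcal S$ contain the *stochastic* tables, those whose matrix of unconditional probabilities has rank one. Let $\mathcal F$ contain the *flat* tables, those with no deep row or with no deep column. Define a chain $\mathcal T_0\subset\dots\subset\mathcal T_5$ as follows:

- $\mathcal T_0$: the regular tables;
- $\mathcal T_1$: the flat tables in $\mathcal T_3$;
- $\mathcal T_2$: the tables in $\mathcal T_3$ with no *tie*, that is, no pair $i,j$ with $r_i=s_j>t$;
- $\mathcal T_3$: the tables with $t_{ij}=\max(r_i,s_j)$ for all $i,j$;
- $\mathcal T_4$: the tables with no zero entry;
- $\mathcal T_5$: all tables.

The condition defining $\mathcal T_3$ is the min-based noninteractivity of possibility theory, whose semi-graphoid properties are known [7, 17]. The class $\mathcal T_4$ expresses logical independence.

For a class $\mathcal C$, let $\mathcal C^\times$ contain the tables $T$ with two properties. First, every cell lying in both a deep row and a deep column is zero. Second, the submatrix $H(T)$ formed by the top rows and the submatrix $V(T)$ formed by the top columns both belong to $\mathcal C$.

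Given classes $\mathcal D$ and $\mathcal N$, let $I(\mathcal D,\mathcal N)$ be the concept under which $X\perp Y\,|\,Z$ holds when all non-null slices belong to $\mathcal D$ and all null slices belong to $\mathcal N$.

**Theorem 1.** *On finite spaces there are exactly nineteen intrinsic conservative concepts that satisfy the semi-graphoid properties. They are the concepts $I(\mathcal D,\mathcal N)$ marked E, P or $\bullet$ in Table 1.*

| $\mathcal N$ | $\mathcal D=\mathcal S\cap\mathcal N\cap\mathcal F$ | $\mathcal D=\mathcal S\cap\mathcal N^\times$ | $\mathcal D=\mathcal S\cap\mathcal N$ |
|---|:-:|:-:|:-:|
| $\mathcal T_0$ | E | E | |
| $\mathcal T_0^\times$ | E | E | |
| $\mathcal T_1$ | $\bullet$ | $\bullet$ | |
| $\mathcal T_1^\times$ | $\bullet$ | $\bullet$ | |
| $\mathcal T_2$ | $\bullet$ | $\bullet$ | P |
| $\mathcal T_3$ | $\bullet$ | $\bullet$ | P |
| $\mathcal T_4$ | $\bullet$ | $\bullet$ | P |
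| $\mathcal T_5$ | | $\bullet$ | P |

Table 1: The nineteen concepts. Those marked E are epistemic; those marked P have products.

The bottom right entry is stochastic independence. The entry above it is stochastic independence together with conditional logical independence.

**Corollary 1.** *Among the intrinsic conservative semi-graphoid concepts:*

1. *Exactly the four marked E are epistemic. Under them, $X\perp Y\,|\,Z$ and $\mathbb P(x|z)=\mathbb P(y|z)=0$ imply $\{x,y,z\}=\emptyset$.*
2. *Exactly the four marked P allow $X\perp Y$ with null values $x,y$ such that $\{x,y\}$ is possible. Under them, any two full distributions are the marginals of a logically independent pair with $X\perp Y$.*
3. *If a concept accepts one pair $X\perp Y$ with a possible $\{x,y\}$ such that $\mathbb P(x|y)=\mathbb P(y|x)=0$, then it accepts every pair that is stochastically and logically independent.*

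*Proof.* (1) In a table of $\mathcal T_0^\times\supset\mathcal T_0$, conditioning on a column leaves the probabilities of the rows unchanged, and vice versa. Deep rows meet deep columns only in zeros. The other fifteen concepts accept $(p|\epsilon q)$ for all positive real columns $p,q$, so they are not epistemic.

(2) The first two columns of Table 1 exclude such values. It remains to build a product in $\mathcal S\cap\mathcal T_2$. Represent the marginals by weights $a_i$ and $b_j$, each family summing to $1$, with no positive order in common. Give cell $(i,j)$ the weight $a_ib_j$ if both orders are zero. If $a_i$ has larger order than $b_j$, give it $a_i/n_i$, where $n_i$ is the number of such $j$. Treat the remaining cells symmetrically.

(3) Here $x$ and $y$ are null, and their cell has $\max(r_i,s_j)<t_{ij}<\infty$. Only the last two concepts marked P accept such a table. $\square$

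**Example 1.** The following tables have the same marginal full distributions:

$$\begin{pmatrix}1&\epsilon\\ \epsilon&0\end{pmatrix},\qquad \begin{pmatrix}1&\epsilon^2\\ \epsilon&\epsilon^2\end{pmatrix},\qquad \begin{pmatrix}1&\epsilon\\ \epsilon&\epsilon^2\end{pmatrix},\qquad \begin{pmatrix}1&\epsilon^2\\ \epsilon^2&\epsilon\end{pmatrix}.$$

The first, in which two surprises cannot both happen, is accepted by two of the epistemic concepts. The second is accepted by every concept marked P, although one null event raises the probability of the other to $1/2$. The third is an ordinary product. Any of the nineteen concepts that accepts it also accepts the fourth, in which each null event gives probability one to the other. $\square$

## 4. Proof of the classification

We first turn concepts into pairs of classes of tables. We then verify the nineteen pairs, and finally show that $2\times2$ tables leave room for no others.

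### 4.1. From concepts to tables

For a nonempty set $G$ of columns of $T$, let $T/G$ be the table in which these columns are replaced by their sum. Let $T_G$ consist of the columns in $G$, with zero rows deleted.

**Definition 2.** A pair $(\mathcal D,\mathcal N)$ is *closed* if both classes contain $\mathcal T_0$, both are invariant under equivalence, and for all $T$ and $G$:

- (S1) $T\in\mathcal N$ if and only if $T/G\in\mathcal N$ and $T_G\in\mathcal N$;
- (S2) $T\in\mathcal D$ if and only if $T/G\in\mathcal D$ and $T_G$ belongs to $\mathcal D$ when $G$ contains a top column, and to $\mathcal N$ otherwise.

By transposition, the same rules hold for rows.

**Lemma 1.** *Let $(\mathcal D,\mathcal N)$ be closed, and let $\mathcal C$ be either class.*

- *(Juxtaposition) If $T_1,\dots,T_n\in\mathcal C$ have the same row sums, then $(T_1|\cdots|T_n)\in\mathcal C$. Any table whose columns are sums of disjoint sets of its deep columns belongs to $\mathcal N$.*
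- *(Mixing) If $T\in\mathcal C$, and $A,B$ are nonnegative real matrices with no zero row or column, then $ATB\in\mathcal C$.*
- *(Replacement) Let $(u|v)\in\mathcal C$ have two columns, with $u$ top and $v=v'+v''$. If $(v'|v'')$ is regular, or if $v$ is deep and $(v'|v'')\in\mathcal N$, then $(u|v'')\in\mathcal C$. Zero rows are deleted where needed.*

*Proof.* For juxtaposition, merging the columns of each $T_k$ leaves a regular table, and each $T_k$ contains a top column. The second claim follows by selecting and merging columns.

For mixing, it suffices to treat $B$. After multiplication by a constant, its row sums are less than one. Split each column $v_j$ into the nonzero pieces $B_{jk}v_j$ and a remainder. These form a regular table, so the enlarged table is in $\mathcal C$. Discard the remainders, which leaves a top column, and merge the pieces with the same $k$.

For replacement, we have $(u|v'|v'')\in\mathcal C$, and we discard $v'$. $\square$

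**Proposition 1.** *The intrinsic conservative semi-graphoid concepts are exactly the concepts $I(\mathcal D,\mathcal N)$ with $(\mathcal D,\mathcal N)$ closed and $\mathcal D\subseteq\mathcal S$.*

*Proof.* For such a pair, only (2) needs an argument. Group the columns of the slice of $X$ and $(W,Y)$ at $z$ by the value of $Y$. Merging every group gives the slice of $X$ and $Y$ at $z$. The group of $y$ is the slice of $X$ and $W$ at $(y,z)$. It is non-null exactly when $z$ is non-null and the group contains a top column. So (2) follows by applying (S1) or (S2) to each group in turn.

Conversely, fix an intrinsic conservative semi-graphoid concept. Given a table $T$ and a weight $m$, add to the nonzero cells of $T$ one point of weight $m$ (no point if $m=0$). Let the row and column variables take a new value there. Say that $(T;m)$ is *accepted* if these variables are independent given the indicator of the added point.

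*Step 1: $X\perp Y\,|\,Z$ holds if and only if $(T_z;\mu(Z\ne z))$ is accepted for every slice $T_z$.*

For an event $C$ with indicator $J$, let $X_C$ equal $X$ on $C$ and a new value elsewhere, and define $Y_C$ likewise. Let $Z'$ be any variable that has $C$ as a level set. By (C2),

$$X_C\perp Z'\,|\,J,\qquad X_C\perp Z'\,|\,(Y_C,J),\qquad X_C\perp Y\,|\,(Y_C,Z'),$$

because each slice has one row or one column. With (2), these statements give

$$X_C\perp Y_C\,|\,J\iff X_C\perp(Y_C,Z')\,|\,J\iff X_C\perp Y_C\,|\,Z'\iff X_C\perp Y\,|\,Z'. \tag{4}$$

Let $C_1,\dots,C_n$ be the level sets of $Z$. Then $X\perp Y\,|\,Z$ is equivalent to $(X_{C_1},\dots,X_{C_n})\perp Y\,|\,Z$. By (2), this is equivalent to

$$X_{C_k}\perp Y\,|\,(Z,X_{C_1},\dots,X_{C_{k-1}})\quad\text{for all }k.$$

The conditioning variable has $C_k$ as a level set. As the concept is intrinsic, (4) proves the claim.

Now apply (2) and Step 1 to a column variable and its coarsening by $G$. If $m_G$ is the weight of the columns outside $G$, we obtain

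$$(T;m)\text{ is accepted}\iff (T/G;m)\text{ and }(T_G;m+m_G)\text{ are accepted}. \tag{5}$$

*Step 2: acceptance of $(T;m)$ depends on $m$ only through whether $\theta=\lim|T|/(|T|+m)$ is zero.*

If $\theta<1$, the full conditional probability on the enlarged space is determined by $T$ and $\theta$. Write $a(\theta)$ for acceptance in that case.

Suppose $\theta>0$. Take positive reals $\lambda_1,\dots,\lambda_n$ with sum $1$ and $n\ge2$, and apply (5) to $(\lambda_1T|\cdots|\lambda_nT)$ in two ways. Merging the copies of each column gives $T$, and each merged group is regular. Merging each block $\lambda_kT$ gives a regular table. Hence $(T;m)$ is accepted if and only if $a(\lambda_k\theta)$ holds for all $k$.

So acceptance implies $a(\theta')$ for all $\theta'\in(0,\theta)$, and it is implied by $a(\theta/n)$. It follows that all cases with $\theta>0$ are equivalent.

*Step 3.* Let $\mathcal D$ and $\mathcal N$ contain the tables accepted with $\theta>0$ and with $\theta=0$, respectively. The concept is $I(\mathcal D,\mathcal N)$ by Step 1, and the pair is closed by (5). If $T\in\mathcal D$, mix it with invertible matrices $A,B$ whose entries are positive. Then $ATB$ has a single layer, so it is stochastic by (C1). Therefore $T$ is stochastic. $\square$

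### 4.2. The nineteen pairs are closed

Call a table *rectangular* if every cell lying in a top row and a top column is top. Let $\mathcal R\supset\mathcal S$ be the class of these tables. Both $(\mathcal S,\mathcal T_5)$ and $(\mathcal R,\mathcal T_5)$ are closed: this is rule (2) for stochastic and for logical independence, applied to the top cells. Closed pairs can be intersected componentwise.

We use the following observation twice.

**(F)** Let $T$ be rectangular, with no zero in its top columns. If $G$ contains a top column, then $T$ is flat if and only if $T/G$ and $T_G$ are flat. Otherwise, $T$ is flat if and only if $T/G$ is flat.

In the first case the three tables have the same deep rows, and $T$ has a deep column exactly when one of the other two does. In the second case $T$ and $T/G$ have the same deep rows, and both have a deep column.

**Lemma 2.** *Each $\mathcal T_k$ satisfies (S1).*

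*Proof.* This is immediate for $\mathcal T_4$ and $\mathcal T_5$. Let $g=\min_{j\in G}s_j$. If $T$ or $T/G$ is in $\mathcal T_3$, then row $i$ of $T_G$ has order $\max(r_i,g)$. As $\max(r_i,g,s_j)=\max(r_i,s_j)$ for $j\in G$, (S1) follows for $\mathcal T_3$.

Within $\mathcal T_3$, the ties of $T$ with $j\in G$ and $s_j>g$ are the ties of $T_G$. The other ties of $T$ correspond to ties of $T/G$. This settles $\mathcal T_2$.

For $\mathcal T_1$, use (F). Note that if $T\in\mathcal T_1$ and $G$ has only deep columns, then all rows of $T_G$ have order $g$, so $T_G$ is flat.

Finally, $\mathcal T_0$ consists of the tables in $\mathcal T_1$ in which each column is a weight times the column of row sums. This condition holds for $T$ exactly when it holds for $T/G$ and $T_G$. $\square$

**Lemma 3.** *If $(\mathcal C,\mathcal C)$ is closed, then $\mathcal C^\times$ and $\mathcal C$ have the same flat members, and $(\mathcal R\cap\mathcal C^\times,\mathcal C)$ is closed.*

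*Proof.* If $T$ is flat, then one of $H(T),V(T)$ is $T$, and the other is a selection of its rows or columns. This gives the first claim. For (S2) we may assume that $T$ is rectangular, since either side implies it. Call the first requirement in the definition of $\mathcal C^\times$ the *zero condition*.

Suppose $G$ has only deep columns. The zero condition holds for $T$ exactly when it holds for $T/G$. When it does,

$$V(T/G)=V(T),\qquad H(T/G)=H(T)/G,\qquad T_G=H(T)_G.$$

Apply (S1) to $H(T)$.

Suppose the set $G'$ of top columns in $G$ is nonempty. By rectangularity, $T_G$ has the same top rows as $T$. So the zero condition holds for $T$ exactly when it holds for both $T/G$ and $T_G$. When it does, the deep columns of $G$ contribute nothing to the merged column, and

$$H(T/G)=H(T)/G,\quad H(T_G)=H(T)_G,\quad V(T/G)=V(T)/G',\quad V(T_G)=V(T)_{G'}.$$

Apply (S1) to $H(T)$ and to $V(T)$. $\square$

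**Proposition 2.** *The nineteen pairs in Table 1 are closed.*

*Proof.* Let $k\in\{0,1\}$. Tables in $\mathcal T_k^\times$ are rectangular, so $(\mathcal T_k^\times,\mathcal T_k)$ is closed by Lemma 3. If $T/G\in\mathcal T_k^\times$ and $G$ has only deep columns, then the nonzero entries of the merged column have equal orders. So $T_G$ is flat, and it belongs to $\mathcal T_k$ exactly when it belongs to $\mathcal T_k^\times$. Thus $\mathcal T_k^\times$ satisfies (S1), and $(\mathcal N,\mathcal N)$ is closed in all eight rows of Table 1.

Intersecting with $(\mathcal S,\mathcal T_5)$ gives the third column. Lemma 3 and the same intersection give the second column.

For the first column, note that $\mathcal S\cap\mathcal N\cap\mathcal F=\mathcal S\cap\mathcal N^\times\cap\mathcal F$. If $\mathcal N\ne\mathcal T_5$, then flat members of $\mathcal N$ have no zeros. In particular $V(T)$ has no zeros for $T\in\mathcal N^\times$. So (F) derives the first column from the second. $\square$

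### 4.3. There are no other pairs

Fix a closed pair with $\mathcal D\subseteq\mathcal S$, and let $\mathcal C$ stand for either class. *The pair is determined by its $2\times2$ members.* Indeed, if $T$ has three or more columns, then (S1) and (S2) with $|G|=2$ reduce it to smaller tables, and likewise for rows.

We divide the $2\times2$ tables into seven types:

- type $0$: the regular tables;
- type $k$, for $k=1,\dots,4$: those in $\mathcal T_k\setminus\mathcal T_{k-1}$;
- type $\times$: those equivalent to a table of pattern $[0,b;c,\infty]$ with $0<b,c<\infty$;
- type $5$: the rest, each of which has a zero in a top row or a top column.

Up to equivalence, type 1 consists of the tables $(p|q)$ and $(p|\epsilon q)$ with positive, non-proportional real columns $p,q$. Type 2 has pattern $[0,1;2,2]$, and type 3 has pattern $[0,1;1,1]$.

*Outside $\mathcal T_1$, membership of a $2\times2$ table in $\mathcal C$ depends only on its pattern.* By mixing, we may scale rows and columns by positive reals. If the table has a zero, this normalizes all coefficients. Otherwise it leaves one invariant, the cross ratio $c_{11}c_{22}/(c_{12}c_{21})$ of the coefficients. Rescaling a layer as in (1) changes this ratio at will, unless $\{t_{11},t_{22}\}=\{t_{12},t_{21}\}$ as multisets. In that case the pattern is constant along rows or along columns, and the table is in $\mathcal T_1$. We can therefore choose coefficients freely when we juxtapose or replace in the patterns below.

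We also use *corners*. Given a cell $(i,j)$ of $T\in\mathcal C$, take as new rows the sum of all rows and row $i$, and do the same with the columns. By mixing, $\mathcal C$ contains the resulting table, whose pattern is $[t,s_j;r_i,t_{ij}]$.

**Lemma 4.**

1. *A flat stochastic $2\times2$ table is in $\mathcal D$ if and only if it is in $\mathcal N$.*
2. *If $\mathcal N$ contains one table of type 1, it contains all of them.*
3. *If $\mathcal C$ contains one table of type $\times$, it contains all of them.*
4. *If $\mathcal C$ contains type 3, it contains type 2. If $\mathcal C$ contains type 2, then $\mathcal N$ contains types 1 and 2, and $\mathcal C$ contains type 3 exactly when $\mathcal N$ does.*
5. *If $\mathcal C$ contains a table of type 4, then $\mathcal N$ contains all $2\times2$ tables without zeros.*
6. *If $\mathcal C$ contains a table of type 5, or both types 2 and $\times$, then $\mathcal N$ contains all $2\times2$ tables.*

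*Proof.* (1) Unless it is regular, the table is equivalent to $(p|v)$, where $p$ is a positive real column and the entries of $v$ have order greater than $1$. Consider $(p|\epsilon p|v)$. Merging the first two columns shows that it is in $\mathcal D$ exactly when $(p|v)\in\mathcal D$. Merging the last two shows that it is in $\mathcal D$ exactly when $(\epsilon p|v)\in\mathcal N$. The latter table is equivalent to $(p|v)$.

(2) If $(p|\epsilon q)\in\mathcal N$, then juxtaposition with $(p|\epsilon p)$ gives $(p|q)\in\mathcal N$. So $\mathcal N$ contains a real table $(p|q)$ of cross ratio $\sigma>1$. By mixing, it contains all real tables with cross ratio in $[1,\sigma]$.

For $\eta>0$, choose $w$ so that $(\eta p+q|w)$ has cross ratio $\sigma$. Then $(\eta p|q|w)\in\mathcal N$, so $(p|w)\in\mathcal N$. The cross ratio of $(p|w)$ tends to $\sigma^2$ as $\eta\to0$. Hence the cross ratios occurring in $\mathcal N$ are unbounded, and all positive real $2\times2$ tables are in $\mathcal N$.

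For arbitrary $p,q$, write $p=(p-\eta q)+\eta q$ with $\eta$ small. Replacement in $(p|\epsilon p)$ gives $(p|\eta\epsilon q)\in\mathcal N$, which is equivalent to $(p|\epsilon q)$.

(3) The second column of $[0,b;c,\infty]$ has one nonzero entry. As tables with one row are regular, replacement increases $b$ at will, and likewise $c$. Every pattern of type $\times$ is equivalent to one with large $b$ and $c$.

(4) In $[0,1;1,1]$, replace the second column $v$ by $\epsilon v$. This gives $[0,2;1,2]$, of type 2.

Now let $\mathcal C$ contain type 2. Juxtapose two tables of pattern $[0,2;1,2]$ with equal first columns and non-proportional second columns. This puts a table of type 1 in $\mathcal N$, and (2) gives the others. Juxtaposing $[0,1;3,3]$ and $[0,2;3,3]$ puts $[1,2;3,3]$, of type 2, in $\mathcal N$.

If $\mathcal C$ contains type 3, then juxtaposing $[0,1;2,2]$ and $[0,2;2,2]$ puts $[1,2;2,2]$, of type 3, in $\mathcal N$. Conversely, if $[1,2;2,2]$ is in $\mathcal N$, then replacement turns $[0,1;2,2]$ into $[0,2;2,2]$ within $\mathcal C$.

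(5) Some corner has pattern $[0,b;c,d]$ with $\max(b,c)<d<\infty$. If $\mathcal C=\mathcal D$, then $b$ and $c$ are not both zero, as $\mathcal D\subseteq\mathcal S$; after transposing we may assume $b>0$. Juxtapose this table with the equivalent $[0,b;c,d+1]$, and select the two second columns. By (S1) or (S2), $[b,b;d,d+1]$ is in $\mathcal N$. Hence so is the equivalent pattern $[0,1;0,2]$.

Let $p$ be the column with both entries $1$. We have shown that $(p|v)\in\mathcal N$ whenever the entries of $v$ have distinct, finite, positive orders. Every column with finite positive orders is a sum of at most two such $v$. Every table is equivalent to one with positive orders, so juxtaposition proves the claim.

(6) If $\mathcal C$ contains types 2 and $\times$, then juxtaposing $[0,2;1,2]$ and $[0,2;1,\infty]$ puts $[2,2;2,\infty]$, of type 5, in $\mathcal N$. So it suffices to treat a table of type 5.

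Up to transposition, one of its corners is $[0,b;0,\infty]$. As in (3) we can increase $b$, so assume $b>0$. Then $(p|v)\in\mathcal C$ for every $v$ that has a single nonzero entry, of positive order. Every nonzero column with positive orders is a sum of such $v$, and juxtaposition again proves the claim. $\square$

*Proof of Theorem 1.* By Propositions 1 and 2, the nineteen concepts have the stated properties. They are distinct, because their pairs have different $2\times2$ members. It remains to show that our pair has the same $2\times2$ members as one of them.

Consider first $\mathcal N$. If it has a table of type 5, or both types 2 and $\times$, then it agrees with $\mathcal T_5$. Otherwise, if it has a table of type 2, 3 or 4, then Lemma 4 shows that it agrees with $\mathcal T_2$, $\mathcal T_3$ or $\mathcal T_4$. In the remaining case it contains all or none of type 1, and all or none of type $\times$. So it agrees with $\mathcal T_0$, $\mathcal T_0^\times$, $\mathcal T_1$ or $\mathcal T_1^\times$.

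Lemma 4(1) fixes the flat members of $\mathcal D$. A non-flat $2\times2$ table is stochastic and, up to equivalence, has pattern $[0,b;c,d]$ with $b,c,d>0$. There are three cases.

**Case 1:** $\mathcal D$ has no non-flat $2\times2$ member. This is the first column of Table 1, once we exclude $\mathcal N=\mathcal T_5$. In that case Lemma 4(1) puts $[0,0;1,\infty]$ in $\mathcal D$. Replacement then gives the non-flat $[0,1;1,\infty]$, a contradiction.

**Case 2:** $\mathcal D$ has non-flat members, all with $d=\infty$. By Lemma 4(3), this is the second column.

**Case 3:** $\mathcal D$ has a non-flat member with $d<\infty$. Passing to a corner, we may assume $b,c\le d$, so its type is 2, 3 or 4. For type 4, Lemma 4(5) allows us to replace the second column, giving $[0,d+1;c,d+1]$, of type 2. By Lemma 4(4), $\mathcal D$ therefore contains type 2 in each case, and $\mathcal N$ agrees with some $\mathcal T_k$ with $k\ge2$.

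By Lemma 4(4)–(6), every non-flat $2\times2$ member of $\mathcal D$ lies in $\mathcal N$. For $k=2,3$, the converse is in Lemma 4(4). For $k=4,5$, take a non-flat $[0,b;c,d]$ in $\mathcal N$, with orders rescaled so that $b,c,d>2$. Start from $[0,1;2,2]$ in $\mathcal D$. Replace its second column to obtain $[0,b;2,2]$, and then its second row to obtain $[0,b;c,d]$. The auxiliary tables have patterns $[1,b;2,2]$ and $[2,2;c,d]$, and both are in $\mathcal N$. This is the third column. $\square$

## 5. Impossibility without conservativeness

One might try to escape Corollary 1 by rejecting (C2), which allows slices to be combined freely. The conflict persists. The proof rests on an observation in [5, 6]: marginalization hides what happens in deep layers.

**Theorem 2.** *Consider an intrinsic epistemic semi-graphoid concept. If $X\perp Y$, and $X$ and $Y$ are logically independent, then one of them has at most one null value.*

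*Proof.* Suppose not. Coarsen $X$ to $U\in\{0,1,2\}$, where $1$ and $2$ stand for two null values and $0$ for all the others. Coarsen $Y$ to $V$ in the same way. Choose the labels so that $\rho(U=1;U=2)\ge1$ and $\beta=\rho(V=1;V=2)\ge1$.

Let $\mu_{ij}$ be the weight of $\{U=i,V=j\}$. As $U\perp V$, Expression (3) shows that $\mu_{ij}$ has larger order than $\mu_{0j}$ if $i\ge1$, and larger order than $\mu_{i0}$ if $j\ge1$.

Let $S$ be the indicator of $\{V=1\}$, and $W'$ the indicator of $\{U\ge1\}$. Let $W$ equal $W'$, except that $W=0$ on $\{U=1,V=1\}$. The tables of $(W',S)$ and $(W,S)$ are

$$\begin{pmatrix}\mu_{00}&\mu_{01}\\ \mu_{10}+\mu_{20}&\mu_{11}+\mu_{21}\end{pmatrix},\qquad \begin{pmatrix}\mu_{00}&\mu_{01}\\ \mu_{10}+\mu_{20}&\mu_{21}\end{pmatrix}.$$

In both, the last cell alone forms the last layer, so they represent the same full distribution. Since $W'\perp S$ and the concept is intrinsic, $W\perp S$. Also $U\perp V\,|\,S$, and $W$ is a function of $(U,S)$, so $W\perp V\,|\,S$. Contraction gives $W\perp V$.

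Let $a,b,c$ be the probabilities of the cells $(2,1),(1,2),(2,2)$ given their union. Expression (3) with $A=\{W=1\}$ gives $a/(b+c)=\beta\ge1$. Exchanging $U$ and $V$ in the argument gives $b\ge a+c$. Hence $c=0$, $a=b=1/2$, and $\beta=1$. But Expression (3) with $A=\{U=2\}$ gives $\beta=a/c=\infty$, a contradiction. $\square$

## 6. Repeatable judgments, infinitesimals, and Bayesian networks

We now let independence be information supplied in addition to $\mathbb P$. One way to supply it is to choose representing weights $\mu$, and to declare $X\perp Y\,|\,Z$ when

$$\mu(x,y,z)\,\mu(z)=\mu(x,z)\,\mu(y,z)\quad\text{for all }x,y,z. \tag{6}$$

This relation is epistemic. It is also a semi-graphoid, because the usual proof needs only sums, products, and division by nonzero quantities. We show that any judgments that survive repetition of the experiment are contained in such a relation.

**Definition 3.** A set $\mathcal J$ of judgments $X\perp Y\,|\,Z$ on $\Omega$ is *repeatable* for $\mathbb P$ if, for each $n$, there are a full conditional probability on $\Omega^n$ and an epistemic semi-graphoid for it such that:

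- the full conditional probability is invariant under permutations of coordinates, and has marginals $\mathbb P$;
- each coordinate is independent of the tuple of the others;
- the judgments in $\mathcal J$ hold for the first coordinate.

The use of exchangeable copies is due to Kohlberg and Reny [10], who characterized limits of product measures in this way; see also Swinkels [16]. Obtaining orders from linear inequalities goes back to Kreps and Wilson [12]. Here $\mathcal J$ may be any set of conditional judgments, and a single $\mu$ must serve for all of them.

**Theorem 3.** *On a finite space, $\mathcal J$ is repeatable for $\mathbb P$ if and only if some $\mu$ representing $\mathbb P$ satisfies (6) for every judgment in $\mathcal J$. The orders can be taken to be integers.*

*Proof.* Given $\mu$, use the product weights on $\Omega^n$ and the relation (6).

Conversely, suppose $\mathcal J$ is repeatable. Let $\nu$ represent the full conditional probability on $\Omega^n$. Two events exchanged by a transposition of coordinates have relative probability $1$. So $\nu$ is invariant under permutations of coordinates.

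For nonempty $A\subseteq\Omega$, let $k(A)$ be the index of the first layer meeting $A$, and let $c(A)=\mathbb P(A|L_{k(A)})$. As $\rho(A;L_{k(A)})=c(A)$, Expression (3) gives

$$\nu(A\times E)=c(A)\,\nu(L_{k(A)}\times E) \tag{7}$$

for every event $E$ in the other coordinates. Likewise, $\nu(L_{k+1}\times E)$ has larger order than $\nu(L_k\times E)$ when $E\neq\emptyset$.

Take a judgment in $\mathcal J$, and values with $\{x,z\}$ and $\{y,z\}$ possible; for other values (6) is trivial. Weak Union and Contraction give $X_1\perp(Y_1,\omega_2,\dots,\omega_n)\,|\,Z_1$, where the subscripts denote coordinates. For $E\subseteq\Omega^{n-2}$, the events $\{y,z\}\times z\times E$ and $z\times\{y,z\}\times E$ have equal weights. Intersecting both with $\{X_1=x\}$ and using (3), we obtain

$$\nu(A\times B\times E)=\nu(C\times D\times E), \tag{8}$$

where $(A,B,C,D)=(\{x,y,z\},\,z,\,\{x,z\},\,\{y,z\})$. In particular, $A\ne\emptyset$.

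Index these quadruples by $q$. With $\delta_0,\dots,\delta_K$ the unit vectors, put

$$a_q=\delta_{k(A)}+\delta_{k(B)}-\delta_{k(C)}-\delta_{k(D)},\qquad \gamma_q=\frac{c(C)c(D)}{c(A)c(B)}.$$

By (1), it suffices to solve two linear systems:

$$\text{(i)}\quad a_q\cdot\kappa=0,\quad \kappa_{k+1}-\kappa_k>0;\qquad\qquad \text{(ii)}\quad a_q\cdot\log\lambda=\log\gamma_q.$$

By Motzkin's transposition theorem [14], system (i) has a rational solution, and hence an integer one, unless

$$\sum_q n_qa_q+\sum_k m_k(\delta_{k+1}-\delta_k)=0 \tag{9}$$

for some integers $n_q$ and nonnegative integers $m_k$, with some $m_k>0$. As the $a_q$ are integer vectors, system (ii) is solvable unless (9) holds with integers $n_q$, all $m_k=0$, and $\prod_q\gamma_q^{n_q}\ne1$.

We exclude both obstructions. For a nonnegative integer vector $\alpha$ with sum $n$, let $w(\alpha)$ be the weight of a product of layers that has $\alpha_k$ factors $L_k$. Suppose all entries of $\alpha$ are at least $2$. Then (7) and (8) give $w(\alpha\pm a_q)=\gamma_q^{\pm1}w(\alpha)$, and $w(\alpha+\delta_{k+1}-\delta_k)$ has larger order than $w(\alpha)$.

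Given a relation (9), choose $\alpha$ with sufficiently large entries, and let $n$ be their sum. Add the vectors of (9) to $\alpha$ one at a time. We return to $\alpha$, so neither the order nor the coefficient of $w$ has changed. Thus all $m_k=0$ and $\prod_q\gamma_q^{n_q}=1$. $\square$

An *extended Bayesian network* [5] has conditional probabilities that are ratios of polynomials in $\epsilon$, positive for small $\epsilon>0$. Its *limit* is the full conditional probability $\lim_{\epsilon\to0}\mathbb P_\epsilon(A|B)$.

**Corollary 2.** *Let $\Omega$ be the product of the finite ranges of $X_1,\dots,X_m$. Take a directed acyclic graph in which the parents $\mathrm{pa}_i$ of $X_i$ precede it. The Markov conditions $X_i\perp(X_1,\dots,X_{i-1})\,|\,\mathrm{pa}_i$ are repeatable for $\mathbb P$ if and only if $\mathbb P$ is the limit of an extended Bayesian network on this graph.*

*Proof.* The leading terms of the joint probabilities of such a network represent its limit, and they satisfy (6) for the Markov conditions. Conversely, Theorem 3 gives $\mu$ with integer orders and

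$$\frac{\mu(x_1,\dots,x_m)}{\mu(\Omega)}=\prod_i\frac{\mu(x_i,\mathrm{pa}_i)}{\mu(\mathrm{pa}_i)}.$$

Each factor is a monomial of nonnegative integer order. For fixed parent values, the ordinary sum of these monomials over $x_i$ tends to $1$. Dividing by that sum gives conditional probabilities with the same leading terms. The resulting network has limit $\mathbb P$. $\square$

## 7. Conclusion

For finite spaces, we have found all intrinsic conservative concepts of independence that satisfy the semi-graphoid properties. None of the nineteen both respects conditioning on null events and lets independent null events occur together. Theorem 2 shows that the obstacle remains without conservativeness. A semi-graphoid theory that is epistemic, and has logically independent products of arbitrary marginals, must therefore use information beyond the full distribution of the variables involved. When exchangeable independent repetitions are available, infinitesimal weights account for all of its judgments.

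Our results concern symmetric concepts, with the graphoid properties imposed on arbitrary variables. We have not classified asymmetric concepts of irrelevance, or concepts that fail (C2).
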